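# EXACT STABILITY TESTS ON BOUNDED AND PERIODIC SOLUTIONS FOR COUPLED RETARDED FUNCTIONAL DIFFERENTIAL EQUATIONS AND FUNCTIONAL DIFFERENCE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis, Pepe and Jiang gave a small-gain condition that is sufficient, but not necessary, for weighted input-to-output stability of a retarded functional differential equation coupled with a functional difference equation. For systems whose data are uniformly continuous on bounded sets, we give conditions that are necessary and sufficient for the individual system and do not restrict the loop gain. If the output controls the state on finite intervals and small unforced outputs stay bounded, the stability estimate needs to be verified only on solutions with bounded output. If both equations have additive inputs and obey growth bounds uniform in time, uniform input-to-state stability is equivalent to boundedness of small unforced solutions together with one integral inequality on solutions that start and end at rest. In the time-invariant case, with a Lipschitz, incrementally stable and disturbance-free difference subsystem, an amplitude bound on periodic solutions can replace this inequality. The last two tests yield homotopy theorems with arbitrary nonlinear gains. An application is a Popov–Zames–Falb criterion for input-to-state stability of a stable linear coupled system with a scalar nonlinearity of unrestricted growth.

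## 1. Introduction

We study the feedback interconnection of a Retarded Functional Differential Equation (RFDE) and a Functional Difference Equation (FDE):

$$\dot x_1(t)=f_1\big(t,d(t),T_r(t)x_1,u(t),Y_2(t)\big),\qquad Y_1(t)=H_1(t,T_r(t)x_1)\tag{1.1a}$$

$$x_2(t)=f_2\big(t,d(t),S(t)x_2,u(t),Y_1(t)\big),\qquad Y_2(t)=H_2(t,S(t)x_2)\tag{1.1b}$$

$$Y(t)=H(t,T_r(t)x),\qquad x=(x_1,x_2),\quad t\ge0.\tag{1.1c}$$

Here $r>0$, $T_r(t)x$ is the history of $x$ on $[t-r,t]$, and $S(t)x_2$ is the history of $x_2$ on $[t-r,t-\tau(t)]$. The state $T_r(t)x$ belongs to $C^0([-r,0];\Re^{n_1})\times L^\infty([-r,0];\Re^{n_2})$. The signals $Y_1,Y_2$ are finite-dimensional, and $Y$ takes values in a normed space. The input $u(t)\in\Re^m$ and the disturbance $d(t)\in D\subseteq\Re^l$ are measurable and locally bounded. Such systems describe neutral equations and lossless propagation [1]. Our standing hypotheses are the following.

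**(P1)** The function $\tau$ is continuous and $0<\tau(t)\le r$.

**(P2)** The mappings $f_1,f_2,H_1,H_2,H$ vanish when all their arguments other than $(t,d)$ vanish. When $t$ and these arguments range over bounded sets, the mappings are bounded and uniformly continuous in these arguments, uniformly in $(t,d)$.

**(P3)** The mappings $f_i,H_i$ are measurable in $t$ along measurable, locally bounded signals with $x_1$ continuous.

**(P4)** On every bounded set of $(t,\xi,\tilde\xi,u,v)$ there is $L\ge0$ such that, for all $d\in D$,
$$(\xi(0)-\tilde\xi(0))'\big(f_1(t,d,\xi,u,v)-f_1(t,d,\tilde\xi,u,v)\big)\le L\|\xi-\tilde\xi\|^2 .$$

Uniform continuity is not assumed in [1], where the signals may also be constrained to subsets. It holds, for example, when $D$ is compact and the mappings are continuous and involve finitely many point values of the histories.

**Motivation.** Regard (1.1a) and (1.1b) as separate subsystems, with inputs $v_1$ and $v_2$ in place of $Y_2$ and $Y_1$. The main result of Karafyllis, Pepe and Jiang [1, Theorem 3.1] builds on [2,3]. Besides growth bounds on the states, it assumes the estimates

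$$|Y_i(t)|\le\sigma_i\big(\beta_i(t_0)\|x_{i0}\|,t-t_0\big)+\sup_{t_0\le s\le t}\gamma_i\big(\delta_i(s)|v_i(s)|\big)+\sup_{t_0\le s\le t}\gamma_i^u\big(\delta_i^u(s)|u(s)|\big),\tag{1.2}$$

with $\sigma_i\in KL$, weights in $K^+$, and non-decreasing gains that vanish at zero (continuous, as in [3]). Up to an exchange of indices, it also assumes that $\delta_1$ is bounded and that, for some $\rho\in K_\infty$ and all $t,s\ge0$,

$$\tilde\gamma_1\Big(\delta_1(t)\,\tilde\gamma_2\big(s\max_{[0,t]}\delta_2\big)\Big)\le s,\qquad \tilde\gamma_i=\gamma_i+\rho\circ\gamma_i .\tag{1.3}$$

The conclusion is Weighted Input-to-Output Stability (WIOS) for outputs dominated by $|Y_1|+\gamma_1(\delta_1|Y_2|)$. As Remark 3.2 of [1] points out, these conditions are not necessary. They ignore signs and phases, and they require stability estimates for both subsystems.

In this work we obtain conditions that are **necessary and sufficient for a given system**. Under (P1–4), Theorem 3.1 characterizes WIOS, and Corollary 3.2 needs (1.3) at only one amplitude, provided the estimate is known on solutions with bounded output. Our main results, Theorems 3.3 and 3.4, concern Uniform Input-to-State Stability (UISS) of systems with additive inputs and time-uniform growth bounds. They replace (1.2) and (1.3) by a local condition, or a homotopy, and one inequality on solutions that start and end at rest. For time-invariant systems satisfying hypothesis (Q3) below, periodic solutions can be used instead. On such solutions exact differentials integrate to zero, delays preserve integrals, and Parseval's identity applies. No decay rate or positive functional has to be found.

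Later small-gain theory covers networks [4], and its conditions are necessary for the stability of all systems with prescribed gains; see the survey [5]. Conditions that are exact for one system include the discrete-time finite-step conditions of [6], superposition theorems [7] and converse Lyapunov theorems [8,9]. These, like the Lyapunov criteria of [10,11], use estimates on all solutions or a functional of definite sign. The homotopy method of Megretski and Rantzer [12] uses only square-integrable solutions, but relies on linear gain bounds. To our knowledge, the tests below and the homotopy theorem with arbitrary nonlinear gains are new.

Several ideas are borrowed. The connectedness argument is related to Zubov's analysis of the boundary of a basin [13], to Conley's continuation [14], and to the principle of absence of bounded solutions of Krasnosel'skii and Pokrovskii [15]. Inequality (3.1) is a form of cyclo-dissipativity [16]. The passage from integral to uniform estimates follows ideas in [17,7].

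Section 2 contains preliminary results, Section 3 the stability theorems, Section 4 two examples, and Section 5 concluding remarks. Technical proofs are in the Appendix.

**Notations**

* $K^+$ is the class of positive continuous functions on $\Re^+$. The classes $K_\infty$ and $KL$ are the usual ones.
* $|\cdot|$ is the Euclidean norm, except that $|x|=\max\{|x_1|,|x_2|\}$. Histories carry the supremum norm.
* $L^\infty$ consists of bounded measurable functions. Suprema are true suprema, not essential ones.
* Along a solution, $N(t)=\|T_r(t)x\|$ and $U(t)=\|T_r(t)u\|$. These functions are measurable, since their strict superlevel sets are unions of intervals of length $r$.

## 2. Preliminary Results for Coupled RFDEs and FDEs

On bounded time intervals, (P1–4) imply the hypotheses of [1, Theorem 2.1]. Thus every $(t_0,x_0,u,d)$ determines a unique maximal solution. It satisfies (1.1a) almost everywhere and (1.1b) for all $t>t_0$, and its existence time is finite only if $x_1$ is unbounded.

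System (1.1) is *Robustly Forward Complete* (RFC) if, for every $R>0$, the solutions with $t_0\le R$, $\|x_0\|\le R$, $|u|\le R$ and arbitrary $d$ exist and are uniformly bounded on $[t_0,R]$. It is *WIOS* if it is RFC and there are $\sigma\in KL$, $\gamma\in K_\infty$ and $\beta,\delta\in K^+$ such that all solutions satisfy

$$\|Y(t)\|\le\sigma\big(\beta(t_0)\|x_0\|,t-t_0\big)+\sup_{t_0\le s\le t}\gamma\big(\delta(s)|u(s)|\big).\tag{2.1}$$

The robustness of the equilibrium, also required in [1], is automatic by [1, Theorem 2.3]. *UISS* is the case $Y(t)=T_r(t)x$, $\beta=\delta\equiv1$.

**Lemma 2.1:** *Under (P1–4), suppose that the solution with data $(t_0,x_0,u,d)$ exists on $[t_0,t_1]$, and let $x_0^n\to x_0$ and $u^n\to u$ uniformly. Then, for large $n$, the solutions with data $(t_0,x_0^n,u^n,d)$ exist on $[t_0,t_1]$, and their states and outputs converge uniformly there.*

**Proof:** It suffices to treat an interval of length at most $\min_{[t_0,t_1]}\tau$ and to repeat the argument. On such an interval, $S(t)x_2^n\to S(t)x_2$ uniformly. Let $e=x_1^n-x_1$. As long as $\|T_r(t)e\|\le1$, (P2) and (P4) give
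$$\tfrac{d}{dt}|e(t)|^2\le2L\|T_r(t)e\|^2+\varepsilon_n,\qquad \varepsilon_n\to0 .$$
By Gronwall's lemma, for large $n$ the solution exists on the whole interval, and $e\to0$ uniformly. The convergence of $x_2^n$ and of the outputs follows from (P2). ◁

The main results concern systems with additive inputs $u=(u_0,u_1,u_2)$:

$$\begin{aligned}\dot x_1(t)&=g_1\big(t,d(t),T_r(t)x_1,Y_2(t)+u_0(t)\big)+u_1(t),\\ x_2(t)&=g_2\big(t,d(t),S(t)x_2,Y_1(t)\big)+u_2(t).\end{aligned}\tag{2.2}$$

For these systems all real initial times are allowed, and we assume the following.

**(Q1)** The data are defined for all $t\in\Re$ and satisfy (P1–4). For some $a\in K_\infty$, both right-hand sides are bounded in norm by $a(N(t)+|u(t)|)$ for all values of their arguments.

**(Q2)** Either $g_1$ and $H_1$ depend on $T_r(t)x_1$ only through $x_1(t)$, or there is $\mu\in K_\infty$ such that every solution satisfies $N(t)\le\mu(N(t_0)+\sup_{[t_0,t]}|u|)$ for $t_0\le t\le t_0+r$.

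The second alternative of (Q2) is necessary for UISS. A **cycle** is a solution of (2.2) on $\Re$ for which $x$ and $u$ vanish outside a bounded interval.

**Lemma 2.2:** *Under (Q1–2) there is $\zeta\in K_\infty$, depending only on $r,a,\mu$, with the following property. Let $x$ be a solution on $[t_1,t_2]$ with $N(t_1),N(t_2)\le R$ and $|u|\le c$. Then there is a cycle $(\bar x,\bar u,\bar d)$ such that $\bar x=x$ on $[t_1,t_2]$, $\bar u=u$ on $(t_1+r,t_2]$, $\bar u=0$ outside $[t_1-r,t_2+2r]$, and $|\bar u|\le\zeta(R+c)$.*

**Proof:** Let $\bar x_2=x_2$ on $[t_1-r,t_2]$ and $\bar x_2=0$ elsewhere. Let $\bar x_1$ be the continuous function that equals $x_1$ on $[t_1,t_2]$, vanishes outside $[t_1-r,t_2+r]$, and is affine on the two remaining intervals. On $(t_1,t_2]$ put $(\bar d,\bar u_0)=(d,u_0)$. Elsewhere take $\bar d$ constant and $\bar u_0=0$. Define $\bar u_1,\bar u_2$ by (2.2). This determines $\bar u_1$ almost everywhere; on the exceptional set take $\bar u_1=u_1$ within $(t_1,t_2]$ and $\bar u_1=0$ outside.

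Only the bound on $\bar u$ needs checking. Outside $(t_1,t_2]$, the history of $\bar x$ has norm at most $R$ and $|\dot{\bar x}_1|\le R/r$, so (Q1) gives the bound. On $(t_1,\min\{t_1+r,t_2\}]$, the first alternative of (Q2) gives $\bar u=u$. Under the second alternative, the histories of $x$ and $\bar x$ are bounded there by $R+\mu(R+c)$, and (Q1) applies again. ◁

## 3. Stability Results

We begin with the general time-varying system.

**Theorem 3.1:** *Consider (1.1) under (P1–4), and fix $\sigma,\gamma,\beta,\delta$. The system is RFC and satisfies (2.1) if and only if the following three conditions hold.*

**(S1)** *For every $R>0$ there is $R'>0$ such that $N(t)\le R'$ whenever $t_0\le t\le R$, $\|x_0\|\le R$, and $|u|,\|Y\|\le R$ on $[t_0,t]$.*

**(S2)** *There is $\eta>0$ such that for all $t_1\ge0$ and $R>0$ there is $t_2\ge t_1$ with this property: every solution with $u=0$, $N(t_1)\le R$ and $\|Y\|\le\eta$ on $[t_1,t_2]$ exists for all later times and has bounded output.*

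**(S3)** *Every solution on $[t_0,+\infty)$ with bounded output and compactly supported input satisfies (2.1), with the supremum taken over all $s\ge t_0$.*

**Proof:** Necessity is immediate. For sufficiency, fix $t_0,x_0,d$ and a compactly supported $u$. Let $\Lambda$ be the set of $\lambda\in[0,1]$ for which the solution with data $(t_0,\lambda x_0,\lambda u,d)$ exists on $[t_0,+\infty)$ and has bounded output. Clearly $0\in\Lambda$.

*The set $\Lambda$ is closed.* By (S3), the outputs for $\lambda\in\Lambda$ have a common bound. By (S1), so do the states on each bounded interval. Lemma 2.1 transfers these bounds to the maximal solution for any $\lambda$ in the closure of $\Lambda$. That solution is therefore global and has bounded output.

*The set $\Lambda$ is open in $[0,1]$.* Let $\lambda\in\Lambda$. Applying (S3) from a time beyond the support of $u$ gives $Y(t)\to0$. Choose $t_1$ beyond this support with $\|Y\|\le\eta/2$ on $[t_1,+\infty)$. Put $R=N(t_1)+1$ and take $t_2$ from (S2). By Lemma 2.1, the solutions for nearby parameters have state norm at most $R$ at $t_1$, and output at most $\eta$ on $[t_1,t_2]$. These parameters belong to $\Lambda$ by (S2).

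Hence $\Lambda=[0,1]$, and (S3) applies to the original data. For a general input and a given $t$, replacing $u$ by zero after $t$ proves existence up to $t$ and estimate (2.1). RFC now follows from (S1). ◁

Under the subsystem estimates of [1], the first two conditions require very little.

**Corollary 3.2:** *Assume (P1–4) and (1.2), and let subsystem (1.1a) be RFC from $(v_1,u)$. Suppose that $\delta_1\le M$ and that (1.3) holds for all $t\ge0$ and **one** value $s=s_0>0$. Then (S1) and (S2) hold for $Y=|Y_1|+\gamma_1(\delta_1|Y_2|)$. Hence WIOS for this output is equivalent to (S3).*

The proof is in the Appendix.

Condition (S3) still contains a decay estimate. For system (2.2) this can be removed. The local condition becomes:

**(L)** There is $\eta>0$ such that every solution with $u=0$ and $N(t_0)\le\eta$ exists and is bounded on $[t_0,+\infty)$.

For the periodic test we also need:

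**(Q3)** System (2.2) is time-invariant and $g_2$ does not depend on $d$. The mappings $g_2$ and $H_2$ are Lipschitz in $S(t)x_2$ with a global constant $\ell$. There are $\hat\sigma\in KL$ and $\hat\gamma\in K_\infty$ such that any two solutions of the difference subsystem with the same $v_2$ satisfy
$$\|T_r(t)(x_2-\tilde x_2)\|\le\hat\sigma\big(\|T_r(0)(x_2-\tilde x_2)\|,t\big)+\hat\gamma\big(\sup_{[0,t]}|u_2-\tilde u_2|\big).$$

The last estimate holds if $g_2$ is a contraction in $S(t)x_2$. It also holds if $g_2$ is the sum of an exponentially stable linear difference operator and a function of $v_2$.

**Theorem 3.3 (Tests on cycles and periodic solutions):** *Consider (2.2) under (Q1–2). The following are equivalent.*

*(a) The system is UISS.*

*(b) Condition (L) holds, and there are $\psi,\varphi\in K_\infty$ such that every cycle satisfies*
$$\int\psi(N(t))\,dt\le\int\varphi(U(t))\,dt .\tag{3.1}$$

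*If (Q3) holds, they are also equivalent to:*

*(c) Condition (L) holds, and there is $\gamma^*\in K_\infty$ such that every periodic solution $(x,u,d)$, of any period, satisfies*
$$\sup|x|\le\gamma^*(\sup|u|).\tag{3.2}$$

Neither subsystem is assumed stable in (b). In the time-invariant case a cycle can be repeated periodically, so it suffices to verify (3.1) over one period of every periodic solution.

**Proof:** UISS implies (L). It also implies (3.2), by letting $t_0\to-\infty$ in (2.1). The rest of the proof uses three facts, established in the Appendix. In Facts I and II we assume either (3.1), or (3.2) with (Q3), but not (L).

**Fact I:** *There is $\alpha\in K_\infty$, with $\alpha(s)\ge s$, such that every solution on $[t_1,t_2]$ with $N(t_1),N(t_2)\le R$ and $|u|\le c$ satisfies $N\le\alpha(R+c)$ on $[t_1,t_2]$.*

**Fact II:** *There is $\chi\in K_\infty$ such that, for all $R,c>0$, there is $T(R,c)>0$ with this property: if $N\le R$ and $|u|\le c$ on an interval of length $T(R,c)$, then $N\le\chi(c)$ at some point of that interval.*

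**Fact III:** *UISS implies (3.1) for suitable $\psi,\varphi\in K_\infty$.*

Assume (b) or (c). For the output $Y(t)=T_r(t)x$, condition (S1) is trivial and (L) gives (S2). By Theorem 3.1, applied after a shift of the time origin, it remains to prove (S3) with $\beta=\delta\equiv1$.

Consider a bounded solution on $[t_0,+\infty)$ with $\nu=\sup|u|<\infty$, and let $c\ge\nu$, $c>0$. By Fact II, $N\le\chi(c)$ at arbitrarily late times. Put $\gamma_0(s)=\alpha(2s+\chi(s))$. Fact I gives
$$N(t)\le\gamma_0(\max\{N(t_0),\nu\}),\qquad t\ge t_0 .\tag{3.3}$$
If $N(t_0),\nu\le R$, a second application of Facts II and I gives
$$N(t)\le\gamma_0(c),\qquad t\ge t_0+T(\gamma_0(R),c).\tag{3.4}$$

Set $\gamma(s)=\gamma_0(2s)$. Let $\omega(R,s)$ be the supremum of $\max\{0,N(t)-\gamma(\nu)\}$ over all bounded solutions with $N(t_0)\le R$ and all $t\ge t_0+s$. By (3.3), only inputs with $\nu\le R$ contribute, and $\omega(R,s)\le\gamma_0(R)$.

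Given $\varepsilon>0$, let $c$ be the least positive multiple of $\varepsilon$ with $c\ge\nu$. Only finitely many values of $c$ occur, and $\gamma_0(c)\le\gamma(\nu)+\gamma(\varepsilon)$. Thus (3.4) shows that $\omega(R,s)\to0$ as $s\to+\infty$.

The function $\theta(s)=\sum_{n\ge1}2^{-n}\omega(n,s)/(1+\omega(n,0))$ is non-increasing and tends to zero. Moreover $\omega(R,s)\le M(R)\theta(s)$ for some non-decreasing $M$. Hence $\omega(R,s)\le\sqrt{\gamma_0(R)M(R)\theta(s)}$, and the right-hand side is majorized by a $KL$ function. This proves (S3). ◁

Condition (L) can be obtained by continuation.

**Theorem 3.4 (Homotopy):** *Let $\Sigma_\lambda$, $\lambda\in[0,1]$, be systems of the form (2.2) that satisfy (Q1–2) with common $r,\tau,D,a,\mu$. Suppose that their right-hand sides at $u=0$ are uniformly continuous in $\lambda$, uniformly in $(t,d)$ and on bounded sets of states. Assume that either*

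* *all $\Sigma_\lambda$ satisfy (3.1) with common $\psi,\varphi$, or*
* *all $\Sigma_\lambda$ satisfy (Q3) and (3.2) with common $\ell,\hat\sigma,\hat\gamma,\gamma^*$.*

*If one member satisfies (L), then all members are UISS with a common gain.*

**Proof:** The functions $\alpha$ and $\chi$ constructed in the Appendix depend only on the common data. Hence so does the gain $\gamma$ above.

Suppose that $\Sigma_\lambda$ is UISS. Its solutions with $N(t_0)\le1$ and $|u|\le1$ satisfy $N(t)\le K:=\alpha(2)$. To see this, set $u=0$ after $t$, wait until $N\le1$, and use Fact I.

Choose $\Delta>0$, independent of $\lambda$, such that the right-hand sides of $\Sigma_\lambda$ and $\Sigma_{\lambda'}$ at $u=0$ differ by at most $1/2$ whenever $|\lambda-\lambda'|\le\Delta$ and $\|T_r(t)x_1\|,\|S(t)x_2\|\le K+1$.

Consider a solution of $\Sigma_{\lambda'}$ with $u=0$ and $N(t_0)\le1$. Let $t^*$ be the supremum of the times up to which $N\le K$. If $t^*<\infty$, the solution continues beyond $t^*$. Since $x_1$ is continuous and $\tau>0$, the arguments $T_r(t)x_1$ and $S(t)x_2$ have norm at most $K+1$ up to some time $t^*+h$, $h>0$. On $[t_0,t^*+h]$ the solution is therefore also a solution of $\Sigma_\lambda$ with $|u|\le1$. Thus $N\le K$ there, a contradiction.

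So $\Sigma_{\lambda'}$ satisfies (L) and is UISS by Theorem 3.3. Finitely many steps of length $\Delta$ cover $[0,1]$. ◁

The next statement shows what takes the place of (1.3) for two stable subsystems.

**Corollary 3.5:** *Let (2.2) satisfy (Q1) and (Q3), and let each subsystem be UISS from $(v_i,u_i)$, with arbitrary gains. Obtain $\Sigma_\lambda$ by replacing $Y_2$ with $\lambda Y_2$. Then the systems $\Sigma_\lambda$, $\lambda\in[0,1]$, are UISS with a common gain if and only if their periodic solutions satisfy (3.2) with a common $\gamma^*$.*

**Proof:** Necessity is clear. By (P2) and time invariance, (Q1) and the continuity in $\lambda$ hold uniformly. Applying the two subsystem estimates on successive intervals of length $\tau$ gives (Q2) with a common $\mu$. The cascade $\Sigma_0$ satisfies (L), so Theorem 3.4 applies. ◁

**Remark 3.6:**

(a) With unit weights and $c=\sup|u|$, the subsystem estimates give, for every periodic solution of every $\Sigma_\lambda$,
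$$\sup|Y_1|\le\gamma_1(\sup|Y_2|+c)+\gamma_1^u(c),\qquad \sup|Y_2|\le\gamma_2(\sup|Y_1|)+\gamma_2^u(c).$$
Inequality (1.3) then bounds both suprema by a $K_\infty$ function of $c$. Thus the small-gain condition is one way of verifying (3.2).

(b) Condition (L) cannot be omitted. The unstable system $\dot x_1=x_1+u_1$, $x_2=u_2$ satisfies (3.2).

(c) The additive inputs cannot be omitted. The system $\dot p=-p+p^2z$, $\dot z=-z$ satisfies (L) and has no non-zero cycle or periodic solution, yet some solutions escape in finite time.

(d) Some continuity of $f_2$ is needed. Let $x_2(t)=g(x_2(t-r))+u(t)$, where $g(s)=0$ for $|s|\le1$ and $g(s)=2s$ otherwise. Small unforced solutions vanish, and bounded solutions satisfy $|x_2(t)|\le3\sup|u|$ for $t>t_0$. Nevertheless large unforced solutions diverge.

We now apply Theorem 3.4 to the Lur'e system

$$\begin{aligned}\dot x_1(t)&=Ax_1(t)+B\big(Y_2(t)+u_0(t)\big)+bw(t)+u_1(t),\\ x_2(t)&=Cx_1(t)+EY_2(t)+u_2(t),\\ w&=-\phi(y),\qquad y=h'x_1,\end{aligned}\tag{3.5}$$

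where $Y_2(t)=(x_2(t-r_1),\dots,x_2(t-r_p))$ and $0<r_j\le r$.

**Theorem 3.7:** *Suppose that (3.5) is UISS for $\phi=0$, and let $G$ be its transfer function from $w$ to $y$. Let $\phi:\Re\to\Re$ be locally Lipschitz with $y\phi(y)\ge0$. Let $q\in\Re$, and let $m\in L^1(\Re)$ be non-negative with $\int m<1$ and Fourier transform $\hat m$. Assume that $m=0$ or that $\phi$ is non-decreasing. If*
$$\operatorname{Re}\big[(1+iq\omega-\hat m(\omega))\,G(i\omega)\big]\ge0\qquad\text{for all }\omega\in\Re,\tag{3.6}$$
*then (3.5) is UISS.*

The multipliers are those of Popov and of Zames and Falb [18]. Earlier input-to-state results for Lur'e systems include criteria of positive-real and circle type [19,20]. Here the multiplier may be non-causal, the inequality is not strict, and neither the growth nor the slope of $\phi$ is restricted. Forward completeness is part of the conclusion. The proof is in the Appendix.

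## 4. Illustrating Examples

**Example 4.1:** Example 4.1 of [1] concerns the neutral equation $\dot x(t)=-ax(t)+d(t)F(t,\dot x(t-r))$, with $a>0$, $|d|\le1$ and $|F(t,z)|\le k|z|$. The small-gain theorem gives stability there for $k<1/2$. After a change of $d$, every solution of the associated coupled system is a solution, with $u=0$, of

$$\begin{aligned}\dot x_1(t)&=-ax_1(t)+kd(t)\big(x_2(t-r)+u_0(t)\big)+u_1(t),\\ x_2(t)&=-ax_1(t)+kd(t)x_2(t-r)+u_2(t).\end{aligned}\tag{4.1}$$

Let $k<1$ and consider a cycle. We have $|x_2-\dot x_1|\le2|u|$ almost everywhere and $\int x_1\dot x_1=0$. Hence, in the norm of $L^2(\Re)$,
$$\big(\|\dot x_1\|_2^2+a^2\|x_1\|_2^2\big)^{1/2}=\|\dot x_1+ax_1\|_2\le k\|\dot x_1\|_2+4\|u\|_2 .$$
Moreover, for a constant $K$,
$$\|T_r(t)x_1\|^2\le K\int_{t-r}^t\big(|x_1|^2+|\dot x_1|^2\big),\qquad \|T_r(t)x_2\|\le K\sum_{j\ge0}|k|^j\big(\|T_r(t-jr)x_1\|+U(t-jr)\big).\tag{4.2}$$

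These estimates give (3.1) with quadratic $\psi,\varphi$, uniformly when $k$ is replaced by $\lambda k$. Condition (L) is obvious for $\lambda=0$, so (4.1) is UISS by Theorem 3.4.

For $k\ge1$, take $d=1$, $u=0$, $x_1=0$, and $x_2(jr)=k^j$ with $x_2=0$ elsewhere. This solution does not decay. Thus $k<1$ is the exact range. It can also be reached with a Lyapunov–Krasovskii functional in the manner of [10]; the example shows that the test removes the factor two lost in (1.3). ◁

**Example 4.2:** Consider a nonlinear oscillator attached to a lossless line:

$$\dot y=p,\qquad \dot p=-y-\phi(y)-g\big(p+2kx_2(t-r)\big),\qquad x_2(t)=p(t)+kx_2(t-r).\tag{4.3}$$

Here $g>0$, $|k|<1$, and inputs are added as in (3.5). Already for $\phi=0$, the product of the subsystem gains is at least $2|k|/(1-|k|)$. Thus the small-gain condition with constant weights fails for $|k|\ge1/3$, and the loop gain is unbounded as $|k|\to1$.

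Put $Z=(1+ke^{-i\omega r})/(1-ke^{-i\omega r})$. Then $G(i\omega)=1/Q(\omega)$ with $Q=1-\omega^2+ig\omega Z$. For $|k|\le k_0<1$, the function $Z$ is bounded and $\operatorname{Re}Z$ has a positive lower bound. Consequently $|Q|/(1+\omega^2)$ has a positive lower bound.

For $\phi=0$, Plancherel's identity and (4.2) therefore give (3.1), uniformly for $|k|\le k_0$. A homotopy from $k=0$ shows that the linear part is UISS.

With $m=0$, the left-hand side of (3.6) has the sign of
$$1-\omega^2-g\omega\operatorname{Im}Z+qg\omega^2\operatorname{Re}Z ,$$
which is non-negative for all $\omega$ if $q$ is large. By Theorem 3.7, system (4.3) is UISS for all $g,r>0$, all $|k|<1$, and every locally Lipschitz $\phi$ with $y\phi(y)\ge0$. ◁

## 5. Conclusions

For coupled RFDEs and FDEs with data uniformly continuous on bounded sets, WIOS is equivalent to conditions (S1–3), in which the estimate is tested only on solutions with bounded output. For systems with additive inputs satisfying (Q1–2), UISS is decided by a local condition and an inequality on cycles, or on periodic solutions when (Q3) holds. The local condition propagates along homotopies with arbitrary nonlinear gains. We have not obtained a test on cycles for general outputs or for stability that is non-uniform in time; Theorem 3.1 is our only characterization in those cases.

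## Appendix

**Proof of Corollary 3.2:** On a bounded time interval let $h=\min\tau>0$. A bound on the state at time $t$ bounds $Y_2$ on $[t,t+h]$. RFC of (1.1a) then bounds $x_1$ there, and (P2) bounds $Y_1$ and $x_2$. Finitely many steps show that (1.1) is RFC, which gives (S1).

Define $\eta$ by $\eta+\rho(\eta)=s_0$. Choose $\varepsilon>0$ with $\varepsilon+\eta\le s_0$ and $\gamma_1(M(\varepsilon+\rho^{-1}(\varepsilon)))\le\eta$. Put $p(t)=\gamma_2(s_0\max_{[0,t]}\delta_2)$. Then
$$\gamma_1\big(\delta_1(t)(\varepsilon+p(t))\big)\le\eta .\tag{A1}$$
This follows from (1.3) if $\varepsilon\le\rho(p(t))$, and from the choice of $\varepsilon$ otherwise.

Given $t_1$ and $R$, choose $t_2\ge t_1$ such that $\sigma_i(\beta_i(t_1)R,t_2-t_1)\le\varepsilon$ for $i=1,2$. Consider a solution as in (S2). Suppose that $|Y_1|\le s_0$ on $[t_1,t']$ for some $t'\ge t_2$; this is true for $t'=t_2$. Let $h=\min\{1,\min_{[t',t'+1]}\tau\}$.

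Up to time $t'+h$, the signal $Y_2$ is unchanged if $v_2$ is replaced by zero after $t'$. So (1.2) gives $|Y_2|\le\varepsilon+p$ on $[t_2,t'+h]$. By (A1), $\gamma_1(\delta_1|Y_2|)\le\eta$ on $[t_1,t'+h]$. Hence $|Y_1|\le\varepsilon+\eta\le s_0$ on $[t_2,t'+h]$. These steps exhaust the half-line, and $Y\le s_0+\eta$ throughout. ◁

**Proof of Facts I and II under (3.1):** Take the cycle of Lemma 2.2, with associated functions $\bar N,\bar U$. We have $N\le\max\{R,\bar N\}$ on $[t_1,t_2]$ and $N=\bar N$ on $[t_1+r,t_2]$. Also $\bar U\le c$ on $(t_1+2r,t_2]$, and the rest of the support of $\bar U$ has measure at most $6r$. With $\alpha_1=r\psi+6r\,\varphi\circ\zeta$, inequality (3.1) yields

$$\int_{t_1}^{t_2}\psi(N)\le\alpha_1(R+c)+(t_2-t_1)\varphi(c).\tag{A2}$$

Fact II follows with $\chi=\psi^{-1}\circ(2\varphi)$ and $T(R,c)=\alpha_1(R+c)/\varphi(c)$.

For Fact I, put $R'=\max\{R,\chi(c)\}$ and suppose that $|x(t)|>R'$ for some $t\in(t_1,t_2]$. Since $N(t_2)\le R'$, we have $t+r<t_2$, and $N\ge|x(t)|$ on $[t,t+r]$. Let $s_1$ be the supremum of the times before $t$ at which $N\le R'$, and let $s_2$ be the infimum of such times after $t$.

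Apply (A2) between times with $N\le R'$ that approach $s_1$ and $s_2$. Since $\varphi(c)\le\psi(N)/2$ on $(s_1,s_2)$, we obtain
$$r\psi(|x(t)|)\le\int_{s_1}^{s_2}\psi(N)\le2\alpha_1(R'+c).$$
This bounds $N$ by a $K_\infty$ function of $R+c$. ◁

**Proof of Facts I and II under (3.2) and (Q3):** Repeating the cycle of Lemma 2.2 periodically gives $N\le\max\{R,\gamma^*(\zeta(R+c))\}$. This is Fact I.

For Fact II, let $N\le R$ and $|u|\le c$ on $[0,T]$. Choose $L\ge r$ with $\hat\sigma(2R,L)\le c$. By (P2) there is $\varepsilon\in(0,\min\{c,rc\}]$, depending only on $R$ and $c$, such that along the solution a change of $T_r(t)x_1$ by at most $2\varepsilon$ changes each right-hand side of (2.2) by at most $c$.

The function $x_1$ is Lipschitz on $[0,T]$ with constant $a(R+c)$. So the histories $T_{L+r}(t)x_1$, $t\in[L+r,T]$, lie in a compact set determined by $R$ and $c$. If $T=T(R,c)$ is large enough, two of them, at times $s$ and $s+P$ with $P\ge r$, are within distance $\varepsilon$.

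On $(s-L,s]$, both $x_2(\cdot)$ and $x_2(\cdot+P)$ solve the difference subsystem with $v_2=Y_1(\cdot)$, and their additive inputs differ by at most $3c$. By (Q3),
$$\|T_r(s)x_2-T_r(s+P)x_2\|\le\bar c:=c+\hat\gamma(3c).$$

On $(s,s+P]$ define
$$\bar x_1(t)=x_1(t)-\frac{t-s}{P}\big(x_1(s+P)-x_1(s)\big),\qquad \bar x_2=x_2,\qquad \bar d=d,$$
and extend these functions $P$-periodically. Then $\bar x_1$ is Lipschitz. For $t\in(s,s+P]$ we have $\|T_r(t)(\bar x_1-x_1)\|\le2\varepsilon$ and $\|T_r(t)(\bar x_2-x_2)\|\le\bar c$.

On this interval put $\bar u_0=u_0+Y_2-\bar Y_2$, so that the last argument of $g_1$ is unchanged. Define $\bar u_1,\bar u_2$ by (2.2). Then
$$|\bar u_0|\le c+\ell\bar c,\qquad |\bar u_1|\le 2c+\varepsilon/P\le3c,\qquad |\bar u_2|\le2c+\ell\bar c .$$
Applying (3.2) to this periodic solution gives
$$N(s+P)\le\chi(c):=\gamma^*(6c+2\ell\bar c)+2c+\bar c .$$
The function $\chi$ belongs to $K_\infty$ and does not depend on $R$. ◁

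**Proof of Fact III:** Let $\sigma,\gamma$ be the functions in the UISS estimate. For each integer $j$, choose a positive integer $n_j$ with $\sigma(2^{j+1},n_jr)\le2^{j-1}$. Consider a cycle. If $N(t)>2^j$, then either $N(t-n_jr)>2^{j+1}$, or $\gamma(U(t-kr))>2^{j-1}$ for some integer $0\le k<n_j$.

Let $\nu_j$ and $\mu_j$ be the measures of $\{N>2^j\}$ and $\{\gamma(U)>2^{j-1}\}$. By translation invariance, $\nu_j\le\nu_{j+1}+n_j\mu_j$. Since $\nu_j=0$ for large $j$, we get $\nu_j\le\sum_{i\ge j}n_i\mu_i$.

Choose a positive, strictly increasing sequence $(A_i)_{i\in\mathbb Z}$ with $A_i\le2^i/n_i$ for $i\le0$ and $A_i\to+\infty$ as $i\to+\infty$. Then
$$\sum_j(A_j-A_{j-1})\nu_j\le\sum_iA_in_i\mu_i .$$
This is (3.1) for the step functions $\sum_{2^j<s}(A_j-A_{j-1})$ and $\sum_{2^{i-1}<\gamma(s)}A_in_i$. Both are finite and positive for $s>0$, non-decreasing and unbounded, and both tend to zero with $s$. Take $\psi\in K_\infty$ below the first and $\varphi\in K_\infty$ above the second. ◁

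**Proof of Theorem 3.7:** Let $\Sigma_\lambda$ be (3.5) with $w=-\lambda\phi(y)$. These systems satisfy (Q1) and the first alternative of (Q2) uniformly, and $\Sigma_0$ satisfies (L). By Theorem 3.4, it suffices to prove (3.1) over one period of every periodic solution.

We write $\oint$ for the integral over a period, and $K$ for constants independent of $\lambda$ and of the solution. An *average* of a periodic function is its convolution with a probability measure. By Jensen's inequality, averaging does not increase the integral of a convex function of it.

The linear part is exponentially stable, by UISS and homogeneity. Inputs $(w,u)$ acting on the zero state during an interval of length $r$ produce a state of norm at most $K(\int|w|+\sup|u|)$. This follows from Gronwall's lemma in steps of length $\min_jr_j$. Superposing the contributions of the intervals $(t-(j+1)r,t-jr]$, $j\ge0$, gives

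$$N\le K(\tilde w+\tilde U),\tag{A3}$$

where $\tilde w$ and $\tilde U$ are averages of $|w|$ and $U$.

Write $y=y_w+y_u$, where $y_w$ and $y_u$ are the periodic responses of the linear part to $w$ and to $u$. Let $\Pi z=z+q\dot z-m*z$ and $e=|\Pi y_u|$. By (A3) with $w=0$ and the differential equation, $e$ is almost everywhere at most $K$ times an average of $U$.

Let $\Phi$ be a primitive of $\phi$. Then $\oint\phi(y)\dot y=0$. If $\phi$ is non-decreasing, integrating
$$\phi(y(t))\big(y(t-s)-y(t)\big)\le\Phi(y(t-s))-\Phi(y(t))$$
gives $\oint\phi(y)\,y(\cdot-s)\le\oint\phi(y)y$. With $\kappa=1-\int m>0$, we therefore have $-\oint w\,\Pi y\ge\kappa\oint|wy|$ in both cases of the theorem. Parseval's identity and (3.6) give $\oint w\,\Pi y_w\ge0$. Hence
$$\kappa\oint|wy|\le\oint|w|e .$$

Put $\bar\phi(s)=\max_{|z|\le s}|\phi(z)|$ and $\Theta(s)=\int_0^{2s}\bar\phi(2z/\kappa)\,dz$. The function $\Theta$ is convex and non-decreasing. Distinguishing the cases $e\le\kappa|y|/2$ and $e>\kappa|y|/2$, we find $|w|e\le\frac\kappa2|wy|+\Theta(e)$. Consequently

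$$\frac\kappa2\oint|wy|\le\oint\Theta(e)\le\oint\Theta(KU).\tag{A4}$$

Finally, let $\psi(s)=s^2$ for $s\le1$ and $\psi(s)=2s-1$ for $s\ge1$. This function is convex, satisfies $\psi(Ks)\le K^2\psi(s)$ for $K\ge1$, and is at most $\min\{s^2,2s\}$. Since $|\phi(y)|\le K|y|$ for $|y|\le1$, we have $\psi(|w|)\le K|wy|$ for all $y$. Estimates (A3) and (A4) now give
$$\oint\psi(N)\le K\oint\big(\psi(|w|)+\psi(U)\big)\le K\oint\big(\Theta(KU)+\psi(U)\big).$$
This is (3.1), with functions independent of $\lambda$. ◁
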